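# THE BFFS STATISTIC FOR RANDOM TREES: APPROXIMATING ITS WHOLE LAW IN LINEAR TIME

Claude

*Autonomous unpublished manuscript*

Two samples of rooted trees can be compared with the statistic of Balding, Ferrari, Fraiman and Sued, a maximum over exponentially many trees. Busch et al. computed its value by max-flow, in time polynomial in the number $N$ of possible nodes, and left its law to simulation. We show that its whole law can be approximated in time linear in $N$ when the node frequencies are functions of a tree-indexed Markov chain with a given number of states. Tail probabilities down to $p$ are obtained with relative error $\varepsilon$, at a cost polynomial in $1/\varepsilon$ and $\log(1/p)$, for arbitrary weights and thresholds. A chain with one state corresponds to fixed data, and then the output is exact. As a consequence we obtain a two-sample test of guaranteed level for Markov trees with unknown parameters, including Galton–Watson trees. For a fixed alphabet and depth, the entire test runs in time nearly linear in the size of the data, even at very small levels.

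**1. Introduction.** Many objects, such as genealogies, blood vessels and the context trees of protein sequences, are recorded as rooted trees. To compare two samples $\mathbf t$ and $\mathbf t'$ of trees, Balding et al. (2009) proposed the statistic

$$W(\mathbf t,\mathbf t')=\max_{t\in\mathcal T}|\bar d(t,\mathbf t)-\bar d(t,\mathbf t')|,\tag{1}$$

which we call the BFFS statistic. Here $\mathcal T$ is the space of trees and $\bar d$ is the mean distance to a sample. The main theorem of Busch et al. (2009, Propositions 4.1 and 4.2) reduces (1) to two minimum cuts. Hence $W$ can be evaluated in time polynomial in the number $N$ of possible nodes.

For a single evaluation, linear time already follows from the pruning recursion of Breiman et al. (1984), and we do not claim this as new. A test, however, needs the law of $W$. Simulation requires about $1/p$ evaluations to resolve a tail probability $p$, and small values of $p$ are unavoidable when many groups are compared. For the 9318 protein families mentioned by Busch et al., a Bonferroni correction over all pairs leads to levels near $10^{-9}$.

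We extend the theorem of Busch et al. from the value of $W$ to its law. Suppose that the differences of node frequencies are functions of a Markov chain indexed by the nodes, with $q$ states per node. Theorem 3.1 estimates every tail probability above $p$, with relative standard deviation $O(\varepsilon)$, in time

$$O\big(Nq^3\varepsilon^{-2}\log^3(1/p)\big),$$

up to one logarithmic factor that does not involve $N$. Simulation combined with the linear recursion costs order $N\varepsilon^{-2}/p$. For $q=1$ the theorem gives the exact value of $W$ in linear time. For larger $q$ it covers samples of Markov trees, the class on which Busch et al. proved that mean distances identify the law. Theorem 3.2 turns it into a two-sample test that is distribution-free on this class.

The algorithm contracts the tree and resamples the law attached to each new edge. The difficulty is that about $N$ resampling errors are made. We bound their total variance by a sum of relative entropies, and in each round of contraction this sum is controlled by $\log(1/p)$, whatever the value of $N$.

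We know of no earlier relative-error algorithm for the law of $W$, but several neighbouring problems have been studied. The tail of a weighted sum of fair bits is the counting knapsack problem, treated by Dyer (2003), Gawrychowski, Markin and Weimann (2018) and Feng and Jin (2025). Chen et al. (2026) solve it in almost linear time, which is better than our bound in that special case when $p$ is very small. These results concern one linear inequality, whereas $\{W\ge w\}$ is a union of exponentially many. Arenas et al. (2021) count approximately the trees accepted by an automaton. A direct encoding of our event stores partial sums in the states, so its cost grows with the numerical size of the weights. Ando (2019) approximates the distribution function of a longest path with independent uniform lengths in graphs of bounded treewidth.

We borrow several ideas. Tree contraction is due to Miller and Reif (1985). Merging and resampling particles along a tree is the scheme of Lindsten et al. (2017), and resampling within cells of conserved mass goes back to Huber and Kim (1996). Our cells are chosen in the spirit of the sensitivities of Langberg and Schulman (2010). The entropy inequality is the standard one used by Impagliazzo, Moore and Russell (2014) to prove Chang's lemma. Our contribution is the resulting variance bound, Proposition 4.2, and its consequences.

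In Section 2 we define Markov trees. In Section 3 we state the two theorems, and in Section 4 we describe the algorithm. Section 5 discusses extensions and shows that, under a standard complexity hypothesis, the permutation law admits no comparable algorithm. Section 6 contains final remarks. The proofs are in the Appendix.

**2. Markov random trees.** Let $A$ be a finite alphabet. The word $v$ is the *father* of the words $av$, $a\in A$, which are its *sons* and are *brothers* of each other. Let $V$ be a set of $N$ words of length at most $L$ that contains the empty word $\lambda$ and is closed under taking fathers. The space $\mathcal T$ consists of the subsets of $V$ closed under taking fathers, the empty set included. We write $t(v)=\mathbf 1\{v\in t\}$.

Following Busch et al., a *tree-shift* is a map $f:V\setminus\{\lambda\}\to V$ that sends each node to its father or to a brother, and whose iterates reach $\lambda$. We add a node $o$, regard it as the father of $\lambda$, and set $f(\lambda)=o$. The edges $(f(v),v)$ form a tree rooted at $o$, called the *$f$-tree*. In this tree we speak of parents, children and siblings. Its height is at most $|A|L+1$, and each node has at most $2|A|$ children.

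A random tree $T$ is *$f$-Markov* if

$$T(o)=1,\qquad T(v)=T(f(v))\,\xi_v\quad(v\in V),$$

where the $\xi_v$ are independent Bernoulli variables with arbitrary parameters $\rho_v$. This is the Markov hypothesis of Busch et al. in generative form. It includes their pseudo Galton–Watson trees, for which $f(v)$ is the father. It also includes classical Galton–Watson trees, for which $f(v)$ is the nearest older brother when there is one.

A *Markov chain indexed by a rooted tree* with parent map $f$ is a family $X=(X_v)$ of finitely valued variables such that the root has a single state and

$$\mathbb P(X=x)=\prod_{v\ne o}K_v(x_{f(v)},x_v)$$

for given stochastic matrices $K_v$.

Running times count arithmetic operations, comparisons and uniform random draws at unit cost.

**3. The law of the statistic and the two-sample test.** Fix weights $\phi:V\to[0,\infty)$ and let $d(t,t')=\sum_v\phi(v)|t(v)-t'(v)|$. For samples $\mathbf t=(t_1,\dots,t_n)$ and $\mathbf t'=(t'_1,\dots,t'_m)$, put

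$$\Delta(v)=\frac1n\sum_i t_i(v)-\frac1m\sum_j t'_j(v).$$

Since $|t(v)-t_i(v)|=t(v)+t_i(v)(1-2t(v))$, the statistic (1) equals

$$W(\Delta)=\max_{t\in\mathcal T}\Big|\sum_{v\in V}\phi(v)\Delta(v)(1-2t(v))\Big|.\tag{2}$$

We use (2) for any $\Delta:V\to\mathbb R$. The symbols $\mathbb P,\mathbb E$ refer to the model, and $\mathbf E,\mathbf{Var}$ to the random choices of the algorithm.

THEOREM 3.1. *Let $X$ be a Markov chain indexed by the $f$-tree, with at most $q$ states per node. Let $\Delta(v)=g_v(X_v)$ for given real functions $g_v$, and let $F(w)=\mathbb P(W(\Delta)\ge w)$. Fix $0<\varepsilon\le1$ and $0<p\le1/2$, and put $J=\lceil\log_2(1/p)\rceil$. There is a randomized algorithm that runs in time*

$$O\big(Nq^3J^3\varepsilon^{-2}\log(2qJ/\varepsilon)\big),$$

*with an absolute implied constant, and returns a finitely supported probability measure whose tail function $\widehat F$ satisfies*

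$$\mathbf E\widehat F(w)=F(w),\qquad \mathbf{Var}\,\widehat F(w)\le\varepsilon^2(F(w)+p)^2\qquad\text{for all }w\in\mathbb R.\tag{3}$$

*If $q=1$, the output is the point mass at $W(\Delta)$. Taking $\varepsilon=1$ and $p=1/2$, it is obtained in time $O(N)$.*

The bound does not depend on the alphabet, the depth or the size of the weights. Neither the weights nor the threshold are rounded.

*The two-sample test.* Suppose that each sample tree, with $o$ added, is closed under $f$. This is automatic if the laws are $f$-Markov or if $f$ is the father map. Let $X_v$ be the number of trees of the first sample that contain $v$, and let $C_v$ be the same number for the pooled sample. Thus $X_o=n$, $C_o=n+m$ and

$$\Delta(v)=X_v/n-(C_v-X_v)/m.$$

We show in Appendix A.3 that, if the two samples are independent and have the same $f$-Markov law, then given $C$ the process $X$ is a Markov chain with transitions

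$$K_v(x,x')=\binom{x}{x'}\binom{C_{f(v)}-x}{C_v-x'}\Big/\binom{C_{f(v)}}{C_v}.\tag{4}$$

As in Fisher's exact test, the unknown parameters have disappeared. Let $F_C$ be the tail function of $W$ under (4), and define the *conditional p-value* $P=F_C(W(\mathbf t,\mathbf t'))$. The size of the data is

$$S=n+m+\sum_i|t_i|+\sum_j|t'_j|.$$

THEOREM 3.2. *Fix the alphabet, and let $0<\alpha\le1/2$ and $0<\varepsilon\le1/6$. In time*

$$S\cdot\min\{L+1,\sqrt{n+m}\}\cdot\varepsilon^{-2}\,\mathrm{polylog}\big(S/(\varepsilon\alpha)\big)$$

*one can compute $W(\mathbf t,\mathbf t')$ exactly, together with a random number $\widehat P$ that has the following properties.*

(a) *For every data set, $|\widehat P-P|\le\varepsilon(P+\alpha)$ with probability at least $1-\varepsilon\alpha/S$.*

(b) *The test that rejects when $\widehat P\le(1-3\varepsilon)\alpha$ has level at most $\alpha$, for all sample sizes and every common $f$-Markov law.*

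(c) *If $V$ and $\phi>0$ are fixed, its power against any two distinct $f$-Markov laws tends to one as $n,m\to\infty$.*

**4. Computing the law by contraction.** Let $\mathbb M$ be the set of $k\times k$ matrices with entries in $\mathbb R\cup\{-\infty\}$. We name each edge of a rooted tree after its lower endpoint.

A *scored tree* consists of a rooted tree, a Markov chain $X$ indexed by it, and a finitely supported probability $\mu_v^b$ on $\mathbb M$ for each edge $v$ and each pair of states $b$ with $K_v(b)>0$. Write $B_v=(X_{f(v)},X_v)$. Given $X$, draw independent matrices $Z_v$ with laws $\mu_v^{B_v}$. The *value* of the scored tree is

$$H=\max_y\sum_{v\ne o}Z_v(y_{f(v)},y_v),\tag{5}$$

where $y$ assigns a label in $\{1,\dots,k\}$ to every node.

PROPOSITION 4.1. *In the setting of Theorem 3.1, $W(\Delta)$ is the value of a scored tree on the $f$-tree, with $k=6$ and with every $\mu_v^b$ a point mass.*

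*Merging two edges.* We use two operations, each of which eliminates one node.

- *Series.* If $v\ne o$ has a single child $u$, eliminate $v$ and join $f(v)$ to $u$. The new transition matrix is $K_vK_u$. The new score is $\Gamma(Z_v,Z_u)$, where $\Gamma(z,z')(i,j)=\max_l\,(z(i,l)+z'(l,j))$.
- *Rake.* If a leaf $u$ has a sibling $v$, eliminate $u$. The edge $v$ keeps its transition matrix. Its new score is $\Gamma(Z_v,Z_u)$, where now $\Gamma(z,z')(i,j)=z(i,j)+\max_l z'(i,l)$.

The eliminated node lies on no other edge. Its label can therefore be maximized out of (5), and its state summed out of the joint law. The result is a scored tree with the same law of $H$. For $b=(x,x')$, the measure on the new edge is

$$\mu^b=\sum_s\omega_s\,(\mu_s\otimes\mu'_s)\circ\Gamma^{-1},\tag{6}$$

where $s$ is the state of the eliminated node. In a series merge,

$$\omega_s=\frac{K_v(x,s)K_u(s,x')}{(K_vK_u)(x,x')},\qquad \mu_s=\mu_v^{(x,s)},\qquad \mu'_s=\mu_u^{(s,x')}.$$

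In a rake, $\omega_s=K_u(x,s)$, $\mu_s=\mu_v^{(x,x')}$ and $\mu'_s=\mu_u^{(x,s)}$.

*Resampling.* Repeated use of (6) can create exponentially many atoms, so we replace it by a sample. For a finitely supported probability $\mu$ on $\mathbb M$, define

$$\tau_\mu(z)=\min_{i,j}\ \mu\{z':z'(i,j)\ge z(i,j)\}.$$

This number is small when some entry of $z$ is unusually large. Split the support of $\mu$ into the strata

$$\Omega_j(\mu)=\{2^{-j-1}<\tau_\mu\le2^{-j}\}\quad(0\le j<J),\qquad \Omega_J(\mu)=\{\tau_\mu\le2^{-J}\}.$$

A *cell* of (6) is a triple $\sigma=(s,i,j)$ whose mass

$$\gamma_\sigma=\omega_s\,\mu_s(\Omega_i(\mu_s))\,\mu'_s(\Omega_j(\mu'_s))$$

is positive. In each cell, draw $M$ independent pairs from $\mu_s\otimes\mu'_s$ conditioned on $\Omega_i(\mu_s)\times\Omega_j(\mu'_s)$. Let $z_{\sigma,1},\dots,z_{\sigma,M}$ be their images under $\Gamma$, and replace $\mu^b$ by

$$\widehat\mu^b=\sum_\sigma\frac{\gamma_\sigma}{M}\sum_{l=1}^M\delta_{z_{\sigma,l}}.\tag{7}$$

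This is a probability measure with mean $\mu^b$. The draws for different edges, pairs $b$ and cells are independent.

A *round* is a set of merges of one type, performed on disjoint pairs of edges. A *schedule* is a sequence of $R$ rounds that leaves a single edge. The algorithm follows a schedule and uses (7) with $M=M_r\ge2$ in round $r$. At the end it returns the law of the largest entry of the remaining score.

PROPOSITION 4.2. *For any scored tree and any schedule, if*

$$\sum_{r=1}^R\frac1{M_r-1}\le\frac{\varepsilon^2}{48k^4J},\tag{8}$$

*then the output satisfies (3) with $F(w)=\mathbb P(H\ge w)$.*

Condition (8) does not involve the number of merges in a round. This is what makes linear time possible. It remains to choose a schedule, for which we use the following form of the Miller–Reif contraction.

PROPOSITION 4.3. *Every rooted tree with $N$ edges has a schedule, computable in time $O(N)$, whose round $r$ starts with at most $(11/12)^{r-1}N$ edges.*

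Proposition 4.2 is proved in Appendix A.1. The other two propositions and Theorem 3.1 are proved in Appendix A.2.

**5. Generalizations and limits.**

*The one-sample test.* For $n$ independent trees with a given $f$-Markov law, the counts form a Markov chain with $K_v(x,\cdot)=\mathrm{Binomial}(x,\rho_v)$. Take $g_v(x)=x/n-\mathbb P(v\in T)$. Theorem 3.1 then approximates the null law of the one-sample BFFS statistic, with $q=n+1$.

Approximation is needed even here. Let $n=2$ and $L=1$, with the root always present and each son present with probability $1/2$. Then $2W$ is a sum of independent fair bits with weights $\phi(v)$, so the exact computation of its tail contains the #P-hard counting knapsack problem.

*Alternatives and other statistics.* If the two samples have different $f$-Markov laws, the pair of counts is a Markov chain with $q=(n+1)(m+1)$. Theorem 3.1 therefore also approximates the law of $W$ under such alternatives, which Busch et al. studied by simulation. Its proof applies to any statistic of the form (5) with $k$ fixed and scores determined by the states.

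*The permutation law.* Without a Markov assumption, one calibrates $W$ by permuting the pooled sample. The next result shows that the factor $1/p$ is then essentially unavoidable. We use the randomized strong exponential time hypothesis [see Impagliazzo and Paturi (2001)]. It states that for every $\delta>0$ there is a $K$ such that no bounded-error algorithm decides $K$-SAT on $\nu$ variables in time $2^{(1-\delta)\nu}\mathrm{poly}(\nu)$.

PROPOSITION 5.1. *Assume this hypothesis, and let $F$ be the tail function of the permutation law of $W$. For no $\delta>0$ is there an algorithm that, given the samples, $w$ and $p$, estimates $F(w)$ within $(F(w)+p)/4$ with probability $2/3$, using $S^{O(1)}p^{\delta-1}$ bit operations. This holds already for $n=m$, $L=1$ and $\phi\equiv1$, with the alphabet part of the input.*

**6. Final remarks.** For Markov trees, the law of the BFFS statistic can be approximated far into its tail with the same dependence on $N$ as a single evaluation. The level guarantee of Theorem 3.2 does require the Markov assumption. We do not claim that the context trees of proteins satisfy it, and Proposition 5.1 shows that the same accuracy cannot be expected for the permutation p-value. We have not optimized the constants or implemented the algorithm.

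## APPENDIX

**A.1. The variance bound.** Let $\mathcal U$ be the convex hull of the indicators of the sets

$$\{z\in\mathbb M: z(i,j)\ge a_{ij}\text{ for some }i,j\},\qquad a_{ij}\in\mathbb R\cup\{+\infty\}.\tag{A.1}$$

We write $\mu G=\int G\,d\mu$.

LEMMA A.1. *Let $G\in\mathcal U$, let $\sigma=(s,i,j)$ be a cell of (6), and let $(z,z')\in\Omega_i(\mu_s)\times\Omega_j(\mu'_s)$. Then*

$$\gamma_\sigma\,G(\Gamma(z,z'))\le4k^4(\mu^bG+p).$$

PROOF. If $z$ belongs to a set (A.1), one of its entries reaches the corresponding threshold. The set then contains every matrix in which that entry is at least as large, so its $\mu$-measure is at least $\tau_\mu(z)$. Taking convex combinations,

$$\tau_\mu(z)G(z)\le\mu G\qquad(G\in\mathcal U).\tag{A.2}$$

For a random variable with tail function $F$, the probability that $F$ evaluated at the variable is at most $x$ does not exceed $x$. A union bound over the $k^2$ entries gives

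$$\mu(\Omega_j(\mu))\le k^22^{-j}\qquad(0\le j\le J).\tag{A.3}$$

If $i=J$ or $j=J$, then $\gamma_\sigma\le k^22^{-J}\le k^2p$, and the claim follows from $G\le1$.

Otherwise (A.3) gives $\gamma_\sigma\le4k^4\omega_s\tau_{\mu_s}(z)\tau_{\mu'_s}(z')$. Each entry of $\Gamma(z,z')$ is a maximum of sums of one entry of $z$ and one entry of $z'$. Hence $G\circ\Gamma$ belongs to $\mathcal U$ in either argument when the other is fixed. Applying (A.2) twice,

$$\omega_s\tau_{\mu_s}(z)\tau_{\mu'_s}(z')\,G(\Gamma(z,z'))\le\omega_s(\mu_s\otimes\mu'_s)(G\circ\Gamma)\le\mu^bG.\qquad\square$$

Fix $w\in\mathbb R$. For an edge $e$ of a scored tree, let $\beta_e(b)=\mathbb P(B_e=b)$. We only consider pairs with $\beta_e(b)>0$. Let $G_e^b(z)$ be the probability that $H\ge w$, given $B_e=b$, when $Z_e$ is replaced by the constant matrix $z$.

When the other scores are fixed, $H=\max_{i,j}(z(i,j)+h_{ij})$ for some $h_{ij}\in\mathbb R\cup\{-\infty\}$. Thus $G_e^b\in\mathcal U$. Given $B_e$, the score $Z_e$ is independent of the other scores. Therefore $G_e^b$ does not depend on the measures attached to $e$, and

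$$G_e^{B_e}(Z_e)=\mathbb P(H\ge w\mid B_e,Z_e).\tag{A.4}$$

Let $\Phi(g,c)=g\log(g/c)-g+c$, with $0\log0=0$ and $\Phi(0,0)=0$. From $\Phi(g,c)=\int_c^g(g-x)x^{-1}\,dx$ we get $\Phi\ge0$ and

$$(g-c)^2\le2\max(g,c)\,\Phi(g,c).\tag{A.5}$$

Define

$$c_e^b=\mu_e^bG_e^b,\qquad D_e=\sum_b\beta_e(b)\int\Phi(G_e^b,c_e^b)\,d\mu_e^b.$$

LEMMA A.2. *In any scored tree, $\sum_eD_e\le u\log(1/u)$, where $u=\mathbb P(H\ge w)$.*

PROOF. If $u=0$, all terms vanish, so assume $u>0$. Put $\Lambda_e=G_e^{B_e}(Z_e)/c_e^{B_e}$, with $\Lambda_e=1$ when the denominator vanishes. Given $X$, these variables are independent with mean one, so $\mathbb E\prod_e\Lambda_e=1$. By (A.4), they are almost surely positive on $\{H\ge w\}$, and $D_e=\mathbb E[\mathbf 1\{H\ge w\}\log\Lambda_e]$. Jensen's inequality gives

$$\sum_eD_e=u\,\mathbb E\Big[\log\prod_e\Lambda_e\Bigm|H\ge w\Big]\le u\log\mathbb E\Big[\prod_e\Lambda_e\Bigm|H\ge w\Big]\le u\log\frac1u.\qquad\square$$

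LEMMA A.3. *Apply one round to a fixed scored tree, with $M$ draws per cell. Let $u$ and $\hat u$ be the probabilities of $\{H\ge w\}$ before and after the round. If $a:=8k^4J/(M-1)\le1$, then*

$$\mathbf E\hat u=u,\qquad\mathbf{Var}\,\hat u\le3a\,\mathbf E(\hat u+p)^2.$$

PROOF. Exact merges preserve $u$. The probability $\hat u$ is linear in the family of measures attached to any one edge. These families are resampled independently and without bias, so $\mathbf E\hat u=u$.

From now on $e$ ranges over the new edges. The quantities $G_e^b$, $c_e^b$ and $D_e$ are those of the *resampled* scored tree. In particular $c_e^b=\widehat\mu_e^bG_e^b$, while $\mu_e^b$ denotes the exact measure (6). Resampling does not affect $\beta_e$.

Let $\mathbf E_e$ denote integration over the draws on $e$ alone, and put $u_e=\mathbf E_e\hat u$. Since $G_e^b$ does not depend on those draws,

$$\hat u=\sum_b\beta_e(b)\,c_e^b,\qquad u_e=\sum_b\beta_e(b)\,\mu_e^bG_e^b.\tag{A.6}$$

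Set

$$Y=\hat u+p,\qquad\Theta=\Big(\sum_e(\hat u-u_e)^2\Big)^{1/2}.$$

The Efron–Stein inequality for a function of independent blocks of variables [Boucheron, Lugosi and Massart (2013), Theorem 3.1] states that $\mathbf{Var}\,\hat u\le\mathbf E\Theta^2$.

For i.i.d. variables $\zeta_1,\dots,\zeta_M$, the variance of $\zeta_1$ is the expectation of $(M-1)^{-1}\min_c\sum_l(\zeta_l-c)^2$. We use this in each cell of (7), and bound the minimum by its value at $c=c_e^b$. This yields

$$\mathbf E_e(\hat u-u_e)^2\le\frac1{M-1}\,\mathbf E_e\sum_{b,\sigma}\frac{\beta_e(b)^2\gamma_\sigma^2}{M}\sum_{l=1}^M\big(G_e^b(z_{\sigma,l})-c_e^b\big)^2.\tag{A.7}$$

By Lemma A.1, (A.6) and the inequality $u_e\le\hat u+\Theta$,

$$\beta_e(b)\gamma_\sigma\max\{G_e^b(z_{\sigma,l}),c_e^b\}\le\max\{4k^4(u_e+p),\hat u\}\le4k^4(Y+\Theta).$$

Insert this bound and (A.5) in (A.7). The remaining sum is exactly $D_e$, so

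$$\mathbf E_e(\hat u-u_e)^2\le\frac{8k^4}{M-1}\,\mathbf E_e[(Y+\Theta)D_e].\tag{A.8}$$

Lemma A.2 applies to every realization of the resampled tree and gives

$$\sum_eD_e\le\hat u\log(1/p)+\hat u\log(p/\hat u)\le J\hat u+p\le JY.$$

Taking expectations in (A.8) and summing over $e$, we obtain

$$\mathbf E\Theta^2\le a\,\mathbf E[(Y+\Theta)Y]\le\frac{3a}2\,\mathbf EY^2+\frac a2\,\mathbf E\Theta^2.$$

Since $a\le1$, it follows that $\mathbf E\Theta^2\le3a\,\mathbf EY^2$. $\square$

PROOF OF PROPOSITION 4.2. Let $u_r$ be the probability of $\{H\ge w\}$ after round $r$, so that $u_0=F(w)$ and $u_R=\widehat F(w)$. Put $Y_r=u_r+p$ and $a_r=8k^4J/(M_r-1)$. Condition (8) says that $3\sum_ra_r\le\varepsilon^2/2$.

By Lemma A.3, applied conditionally on the earlier rounds, $(Y_r)$ is a martingale and $\mathbf EY_r^2-\mathbf EY_{r-1}^2\le3a_r\mathbf EY_r^2$. Hence

$$\mathbf EY_R^2\le Y_0^2\prod_r(1-3a_r)^{-1}\le\frac{Y_0^2}{1-\varepsilon^2/2}\le(1+\varepsilon^2)Y_0^2.$$

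Together with $\mathbf EY_R=Y_0$, this is (3). $\square$

**A.2. The reduction and the running time.**

PROOF OF PROPOSITION 4.1. A label is a triple $j=(j^0,j^1,j^2)$ with $j^0=\pm1$, $j^1,j^2\in\{0,1\}$ and $j^1\ge j^2$. There are six labels. The coordinates record the sign in (2), the presence of the father and the presence of the node.

Call $(i,j)$ compatible at $v$ if $j^0=i^0$ and

- $j^1=i^2$, when $f(v)$ is the father of $v$;
- $j^1=i^1$, when $f(v)$ is a brother of $v$.

Set $Z_v(i,j)=j^0\phi(v)g_v(X_v)(1-2j^2)$ for compatible pairs, and $Z_v(i,j)=-\infty$ otherwise.

In a labeling with finite total score, the sign is constant. By induction along the $f$-tree, $y_v^1$ equals the last coordinate of the label of the father of $v$. Hence $t=\{v\in V:y_v^2=1\}$ belongs to $\mathcal T$. Conversely, each sign and each $t\in\mathcal T$ give a compatible labeling with $y_o^1=y_o^2=1$. Thus (5) equals (2). $\square$

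PROOF OF PROPOSITION 4.3. Consider a tree with $E\ge2$ edges. Let $\ell$ be the number of leaves that have a sibling, and $c$ the number of non-root nodes with exactly one child. There are at most $\ell+c$ leaves, and fewer nodes with two or more children than leaves. Hence $E\le2\ell+3c$.

At a node with at least two children, $j\ge1$ of which are leaves, we can make $\max(1,\lfloor j/2\rfloor)\ge j/3$ disjoint rakes. This gives a round with at least $\ell/3$ rakes. Among the $c$ nodes with one child, those whose depth has the more frequent parity are pairwise nonadjacent. They give a round with at least $c/2$ series merges.

Since $E\le12\max(\ell/3,c/2)$, one of these rounds removes at least $E/12$ edges. It is found in time $O(E)$, and these costs form a geometric series. $\square$

PROOF OF THEOREM 3.1. We first bound the cost of one merge when $k=6$, the initial measures are point masses and $(M_r)$ is nondecreasing. A measure created in round $r$ has at most $q(J+1)^2M_r$ atoms. We compute its strata when it is created, by sorting its atoms according to each entry. A draw from a stratum then takes one binary search.

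Suppose that the upper, eliminated and lower nodes of a merge in round $r$ have $q_1$, $q_2$ and $q_3$ states. The merge then costs

$$O\big(q_1q_2q_3\,J^2M_r\log(qJM_r)\big).\tag{A.9}$$

Now use Propositions 4.1 and 4.3 with $M_r=1+\lceil80k^4Jr^2/\varepsilon^2\rceil$. Since $\sum r^{-2}<5/3$, condition (8) holds and (3) follows. The total cost is of order

$$\sum_{r\ge1}(11/12)^{r-1}N\,q^3J^3r^2\varepsilon^{-2}\log(2qJr/\varepsilon),$$

which is the stated bound. If $q=1$, all measures remain point masses and resampling changes nothing. $\square$

**A.3. The conditional test.** We first prove (4). Under a common $f$-Markov law, the probability of the counts $(X,C)$ is

$$\prod_{v\in V}\binom{X_{f(v)}}{X_v}\binom{C_{f(v)}-X_{f(v)}}{C_v-X_v}\rho_v^{C_v}(1-\rho_v)^{C_{f(v)}-C_v}.$$

The probability of $C$ is the same product with the two binomial coefficients replaced by $\binom{C_{f(v)}}{C_v}$. Dividing gives (4).

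The chain (4) can be realized as follows. Attach $\{1,\dots,n+m\}$ to $o$, and attach to each $v$ a uniform $C_v$-subset of the set attached to $f(v)$. Then $X_v$ counts the elements not exceeding $n$. By symmetry, the set at $v$ is a uniform $C_v$-subset of $\{1,\dots,n+m\}$, so $X_v$ is hypergeometric. The inequality of Hoeffding (1963) for sampling without replacement gives

$$\mathbb P\Big(\Big|X_v-\frac{nC_v}{n+m}\Big|>\eta\sqrt{C_v}\Big)\le2e^{-2\eta^2}.\tag{A.10}$$

PROOF OF THEOREM 3.2. The set $V_0=\{v\in V:C_v>0\}$ and the counts are built in time $O(S)$. If $V_0$ is empty, then $W=0$ and $P=1$. Otherwise we may replace $V$ by $V_0$, because $\Delta$ vanishes outside it and it is closed under $f$ and under taking fathers. Theorem 3.1 with $q=1$ then gives $W$ in time $O(S)$. Note that $\sum_{v\in V_0\cup\{o\}}C_v=S$.

*Reducing the number of states.* Let $\eta^2=\log(8S/(\varepsilon\alpha))$. For $v\in V_0$, let $I_v$ be the set of integers in $[0,C_v]$ within distance $\eta\sqrt{C_v}$ of $nC_v/(n+m)$. It is nonempty and has at most $Q_v:=3\eta\sqrt{C_v}$ elements. Define $Q_o$ by the same formula. The numbers $Q_v$ do not increase along paths away from $o$.

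Restrict each row of $K_v$ to $I_v$ and renormalize it, choosing it arbitrarily if its mass is zero. With a table of factorials, the restricted matrices are computed in time $O(\eta^2S)$.

A configuration that stays in all the sets $I_v$ is at least as likely under the new chain as under the old one. By (A.10), the total variation distance between the chains is at most $2Se^{-2\eta^2}\le\varepsilon\alpha/4$. So the tail probability $\widetilde P$ of the observed statistic under the new chain satisfies $|\widetilde P-P|\le\varepsilon\alpha/4$.

*Accuracy.* Run the algorithm on the new chain with $p=\alpha$ and accuracy $\varepsilon/4$. For a schedule with $R$ rounds, we satisfy (8) with a constant sequence $M_r=O(RJ/\varepsilon^2)$.

By Chebyshev's inequality, with probability at least $3/4$ the estimate is within $\frac\varepsilon2(\widetilde P+\alpha)$ of $\widetilde P$. It is then within $\varepsilon(P+\alpha)$ of $P$. Let $\widehat P$ be the median of $O(\log(S/(\varepsilon\alpha)))$ independent runs. Hoeffding's inequality gives (a).

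*Running time.* Put $g=2|A|$. Merges never increase the number of children of a node. We use the cheaper of two schedules.

The first is that of Proposition 4.3, for which $R=O(\log S)$. In each round a node is the upper node of at most $g$ merges. The products $q_1q_2q_3$ in a round therefore sum to at most

$$g\sum_vQ_v^3\le27g\eta^3\sqrt{n+m}\,S.$$

For the second, give each leaf a new child with one state and zero score. This does not change $H$. At the deepest level, use at most $\lceil\log_2g\rceil$ rounds of rakes to leave one child under each parent. Then eliminate these parents by series merges, unless the parent is $o$. The height decreases by one, and every leaf still has one state.

Repeating this step gives $R=O(L+1)$. In every merge $q_3=1$, and each node is the upper node of at most $2g$ merges in all. The products $q_1q_2q_3$ over the whole schedule thus sum to at most

$$2g\sum_vQ_v^2=18g\eta^2S.$$

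Inserting these two estimates in (A.9) gives the stated time.

*Level.* On the event in (a), rejection implies

$$P\le\frac{1-2\varepsilon}{1-\varepsilon}\,\alpha\le(1-\varepsilon)\alpha.$$

Under the null hypothesis, $\mathbb P(P\le x\mid C)\le x$ for all $x\ge0$. The level is therefore at most $(1-\varepsilon)\alpha+\varepsilon\alpha/S\le\alpha$, which is (b).

*Power.* Under (4), $\Delta(v)$ has mean zero and, by the hypergeometric variance formula, variance at most $\frac12(\frac1n+\frac1m)$. Since $W\le\sum_v\phi(v)|\Delta(v)|$, Markov's inequality shows that $F_C(w)\to0$ for each $w>0$, uniformly in $C$.

An $f$-Markov law is determined by its node marginals, because $\rho_v=\mathbb ET(v)/\mathbb ET(f(v))$ whenever the denominator is positive. By Lemma A.1 of Busch et al., when $\phi>0$, two laws have the same mean distances to all trees only if their node marginals agree. Under the alternative, the law of large numbers therefore makes the observed $W$ converge to a positive constant, and $P\to0$ almost surely. On the event in (a), the test rejects whenever $P\le(1-5\varepsilon)\alpha$. The probability of that event tends to one, which proves (c). $\square$

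**A.4. The permutation law.**

PROOF OF PROPOSITION 5.1. Take a $K$-SAT formula without repeated clauses, in variables $\xi_1,\dots,\xi_\nu\in\{\pm1\}$. Adding a variable if necessary, assume $\nu+1=2n$. A split of $2n$ trees into two equal samples is a vector $x=(x_0,\dots,x_\nu)\in\{\pm1\}^{2n}$ with zero sum.

For $0\le j\le2n$, let $x^{(j)}$ be $x$ with its first $j$ coordinates negated. For any sign vector $y$, the sum of $y^{(j)}$ is even and moves in steps of size two from its initial value to the opposite one. It therefore vanishes for some $j$; this is the balancing device of Knuth (1986). Let $U_j(x)$ be the number of clauses violated by the assignment $\xi_i=x_0^{(j)}x_i^{(j)}$. The formula is satisfiable if and only if $U_j(x)=0$ for some $j$ and some split $x$.

Let $\mathcal B$ be the family of nonempty subsets of $\{0,\dots,\nu\}$ of even size at most $K+1$, and write $x(B)=\sum_{i\in B}x_i$. Up to a constant, $U_j$ is a linear combination of the monomials $\prod_{i\in B}x_i$ with $B\in\mathcal B$.

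If $|B|=2r$, the multilinear expansion of $|x(B)|$ contains only even monomials. Its top coefficient is

$$4^{-r}\sum_{i=0}^{2r}(-1)^i\binom{2r}{i}|2r-2i|=\pm4^{1-r}\binom{2r-2}{r-1}\ne0,$$

because the second difference of $i\mapsto|i-r|$ is twice the point mass at $r$. Inverting this triangular system, we find in polynomial time an identity

$$\sum_{B\in\mathcal B}\theta_B|x(B)|=c'-c\,U_j(x).\tag{A.11}$$

Here $c>0$ depends only on $K$, and the $\theta_B$ are integers of size polynomial in $\nu$ for fixed $K$. By symmetry, $\sum_{B\in\mathcal B}|x(B)|$ is constant on splits. Adding a multiple of it and changing $c'$, we may assume that all $\theta_B\ge0$ and that (A.11) holds on splits.

Give the root $\theta_B$ sons for each $B$. Let tree number $i$ contain the root and the sons attached to the sets $B\ni i$. For the split $x$ we have $\Delta(\lambda)=0$, and $nW$ equals the left side of (A.11).

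Take $w=c'/n$ and $p=4^{-n}$. Then $F(w)\ge p$ if $U_j$ vanishes on some split, and $F(w)=0$ otherwise. An estimate within $(F(w)+p)/4$ is at least $p/2$ in the first case and at most $p/4$ in the second. Repeating the supposed algorithm $O(\log n)$ times for each $j$ would decide $K$-SAT in time $2^{(1-\delta)\nu}\mathrm{poly}(\nu)$ for every $K$, contrary to the hypothesis. $\square$
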